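# Information-Theoretic and Algorithmic Limits for Rectangular Spiked Matrix Models with Hard-Edge Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rectangular rank-one spiked model with Rademacher signals and trace-ensemble noise whose singular values accumulate at zero. The long signal vector then becomes recoverable at signal-to-noise ratio $\lambda\asymp N^{-1/2}$, while the short one stays hidden as long as $\lambda\to0$. The transition is not sharp, because the effective signal-to-noise ratio remains random in the limit, and the optimal probability of exact recovery converges to an explicit error function. We further show that the computational phase diagram is re-entrant. For $N^{-1/2}\ll\lambda\ll N^{-1/4}$, a polynomial-time algorithm estimates the signal from the smallest singular vectors of the data. For stronger signals, from $N^{-1/4+\varepsilon}$ up to the spectral threshold, all low-degree polynomials in the singular vectors fail. As the signal grows, estimation is therefore impossible, easy, low-degree hard, and easy again.

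## I. Introduction

Principal Component Analysis (PCA) looks for a hidden signal at the top of the singular spectrum. Its standard test case is the rectangular spiked model
$$Y=\frac{\lambda}{N}u_0v_0^\top+Z\in\mathbb R^{N\times M},\qquad M=\alpha N,\quad \alpha>1,\tag{1}$$
where $\lambda$ is the signal-to-noise ratio (SNR). Its information-theoretic (IT) limits are known for Gaussian noise [3], and the performance of PCA is known for rotationally invariant (RI) noise [2].

Following work on the symmetric model [4], [5], an orthogonal approximate message passing algorithm for (1) was developed in [6]. Chen, Skerk, Barbier, Camilli, Ma and Zhang [1] then derived matching replica predictions for the trace ensemble. Their transitions occur at constant SNR and affect both signal vectors at once. The null space of $Y$ enters their equations through the term $(\alpha-1)\lambda^2\,\mathbb E_\mu[1/\gamma]$, where $\mu$ is the limiting spectral law of $ZZ^\top$. This term is finite because their spectrum stays away from zero.

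One example in [1] has the potential $2\gamma^2-4c\gamma+(\alpha-1)\log\gamma$ with $c=2$, and its spectrum is $[c-1,c+1]$. Lowering $c$ below one pushes the spectrum against the origin. This creates a hard edge, and the null-space term diverges. We ask what can then be inferred, and by which algorithms. To our knowledge, this question has not been studied.

The closest results come from two other settings. Ramírez and Rider [7] found that a population eigenvalue of order $1/N$ deforms the hard-edge eigenvalue laws of a Wishart matrix, which corresponds to our scale $\lambda^2\asymp1/N$. Hopkins, Schramm, Shi and Steurer [8] and Mao and Wein [9] recover a vector planted in a random subspace of dimension up to $\sqrt N/\mathrm{polylog}\,N$, and [9] gives a matching low-degree bound for detection. We show that a hard edge creates such a subspace inside (1), of dimension about $\lambda^2N$. A stronger signal is therefore harder to find.

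*Contributions.* First, we locate the IT threshold for $v_0$ at $N^{-1/2}$ and show that $u_0$ does not share it. Second, we compute the limiting probability of exact recovery. Third, we give an efficient algorithm below $N^{-1/4}$. Fourth, we show that the exponent $1/4$ is sharp for low-degree estimators. The phases for estimating $v_0$ are as follows.

| SNR | Phase |
|---|---|
| $\lambda\ll N^{-1/2}$ | impossible |
| $N^{-1/2}\ll\lambda\ll N^{-1/4}$ | polynomial time |
| $N^{-1/4+\varepsilon}\le\lambda\le\lambda_c-\varepsilon$ | exactly recoverable, but low-degree hard |
| $\lambda>\lambda_c$ | polynomial time by PCA, for regular spectra [2] |

*Status of the Results.* All theorems and lemmas are proved, and the replica method is not used. The hardness result is unconditional for the class of estimators defined in Section V. For general polynomial-time algorithms it is only evidence.

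*Organization.* Section II collects standard tools and Section III defines the model. Sections IV and V state the IT and algorithmic results, which are derived in Sections VI and VII. The spectral lemmas are proved in the Appendices.

## II. Preliminaries on Random Matrix Theory

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P_E$ for the orthogonal projector onto $E$. "W.h.p." means with probability tending to one. We write $X=O_L(a)$ if $(\mathbb E|X|^p)^{1/p}\le C_pa$ for every fixed $p$. Constants $c,C>0$ may change between lines.

*Hypercontractivity.* Let $\mathbb Q$ be the Haar measure on $\mathbb O(N)\times\mathbb O(M)$. A polynomial $f$ of degree $d\le N-2$ in the matrix entries satisfies
$$\|f\|_{L^p(\mathbb Q)}\le2(p-1)^{2d}\|f\|_{L^2(\mathbb Q)},\qquad p\ge2.\tag{2}$$
Indeed, $\mathbb{SO}(n)$ has Ricci curvature $(n-2)/4$, and the Laplace eigenvalues on polynomials of degree $d$ are at most $d(n+d-2)/2$. The Bakry–Émery theorem [12] gives the bound on each of the four connected components, and combining them costs the factor 2.

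*Haar Projectors.* Let $P$ project onto a uniformly random $n$-dimensional subspace of a $d$-dimensional subspace $H$. For a fixed symmetric $B$, put $\bar B=\mathrm{Tr}(P_HB)/d$. Then
$$\mathrm{Tr}(PB)=n\bar B+O_L(\sqrt n\,\|B\|_F/d),\qquad |Px|=O_L(\sqrt{n/d}\,|x|),\tag{3}$$
$$\|P(B-\bar BI)P\|=O_L\big((\sqrt n\,\|B\|_F+n\|B\|)/d\big),\tag{4}$$
$$\mathbb P\big(|Px|^2\le t\,n|x|^2/d\big)\le(te^{1-t})^{n/2},\qquad 0\ne x\in H,\quad 0<t<1.\tag{5}$$
Here (3) follows from the variance and hypercontractivity, and (4) is the Hanson–Wright inequality on a net [14]. The bound (5) is [15, Lemma 2.2].

*Spherical Harmonics.* Let $\mathcal H_l$ be the harmonics of degree $l$ on the unit sphere of $\mathbb R^n$, with reproducing kernel $\mathcal Z_l(x,y)=(\dim\mathcal H_l)\,p_l(\langle x,y\rangle)$. Laplace's formula [16] and Schur orthogonality give
$$p_l(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^l,\qquad \mathbb E_O\big[\mathcal Z_l(x,Oy)\mathcal Z_l(x',Oy')\big]=\mathcal Z_l(x,x')\,p_l(\langle y,y'\rangle).\tag{6}$$
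Here $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$, and $O$ is Haar. The function $O\mapsto\mathcal Z_l(x,Oy)$ is orthogonal to all polynomials of degree $d<l$, since $\mathcal H_l$ does not occur in $(\mathbb R^n)^{\otimes d}$.

## III. The Rectangular Spiked Model with a Hard Edge

The entries of $u_0$ and $v_0$ are independent uniform signs, and $\lambda=\lambda_N>0$ is a known bounded sequence. Put
$$u=u_0/\sqrt N,\qquad v=v_0/\sqrt M,\qquad\theta=\sqrt\alpha\,\lambda,\qquad\beta=1-1/\alpha,$$
so that $Y=\theta uv^\top+Z$. The noise is independent of the signal and has density proportional to $\exp(-\frac N2\mathrm{Tr}\,V(ZZ^\top))$, where
$$V(\gamma)=W(\gamma)+(\alpha-1)\log\gamma$$
and $W$ is a nonconstant polynomial with positive leading coefficient. The logarithm cancels the rectangular Jacobian, so the singular values $s_i=\sqrt{\gamma_i}$ have density proportional to
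$$\prod_{i<j}|s_i^2-s_j^2|\,\prod_ie^{-NW(s_i^2)/2}.\tag{7}$$
Equivalently, $Z=GQ$, where the square matrix $G$ has density proportional to $\exp(-\frac N2\mathrm{Tr}\,W(GG^\top))$ and $Q$ consists of $N$ rows of an independent Haar matrix.

As in [1], we take as given that the empirical law of the $\gamma_i$ converges to a compactly supported $\mu$, and that $\|Z\|\le C$ w.h.p. Both are standard for confining log-gases [13, Section 2.6]. Our *hard-edge assumption* is
$$\kappa\triangleq\mathbb E_{\gamma\sim\mu}W'(\gamma)>0.$$
In the setting of [1], Lemmas 1 and 2 of that paper force $\kappa=0$. Our regime is thus complementary to theirs.

For $\Im z>0$ and $\eta>0$, define
$$c_N(z)=\frac1N\sum_i\frac z{z^2-\gamma_i},\qquad c_1(z)=\mathbb E_\mu\frac z{z^2-\gamma},\qquad c_2(z)=c_1(z)+\frac{\alpha-1}z,\qquad \ell(\eta)=\frac1N\sum_i\frac\eta{\gamma_i+\eta^2}.$$

**Lemma 1.** *For every $W$,*
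$$c_1^2-zW'(z^2)\,c_1+J(z)=0,\qquad J(z)\triangleq\mathbb E_\mu\frac{z^2W'(z^2)-\gamma W'(\gamma)}{z^2-\gamma}.\tag{8}$$
*The function $c_1$ extends continuously to $\mathbb R$, with $\kappa\ge0$ and $c_1(0)=-\mathrm i\sqrt\kappa$. Moreover, $\mathbb E\,\ell(\eta)\le C$ for $\eta\ge1/N$. If $\kappa>0$, then for all $R,\varepsilon>0$ we have $c_N-c_1\to0$ in probability, uniformly on $\{|\Re z|\le R,\ N^{-1+\varepsilon}\le\Im z\le1\}$.*

In particular, $\kappa>0$ implies $0\in\mathrm{supp}\,\mu$ and $\mu(\{0\})=0$.

The assumption holds for every increasing $W$. For $W(\gamma)=\gamma$ we have $\kappa=1$, and the rows of $Z$ are white Gaussian noise in an unknown $N$-dimensional subspace. It also holds for the family $W=2\gamma^2-4c\gamma$ of [1] when $c<1$. Indeed, if $\kappa$ vanished, (8) would make $\mu$ the semicircle law on $[c-1,c+1]$, which is not contained in $\mathbb R^+$.

**Lemma 2.** *Let $T=u^\top(ZZ^\top)^{-1}u$. Then $\kappa N/T$ converges in law to $g^2$, where $g\sim\mathcal N(0,1)$.*

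We call $\Theta\triangleq\theta^2T$ the *effective SNR*. It behaves like $\alpha\kappa\lambda^2N/g^2$ and does not concentrate.

Let $\Pi$ project onto $\ker Z$, so that $|\Pi v|^2\to\beta$. Let $\zeta=T^{-1/2}Z^\top(ZZ^\top)^{-1}u$, which is a uniform unit vector. Writing $Z=GQ$ and conjugating by $G^{-1}$, the matrix determinant lemma gives, for every $x\in\mathbb R^M$,
$$\frac{\det[(Z+ux^\top)(Z+ux^\top)^\top]}{\det ZZ^\top}=\big(1+\sqrt T\langle x,\zeta\rangle\big)^2+T|\Pi x|^2.\tag{9}$$

Let $K=\ker Y$. It contains $K_0=\ker Z\cap v^\perp$, which is a uniform subspace of $v^\perp$ of dimension $M-N-1$. Since $Y^\top(ZZ^\top)^{-1}u=\theta Tv+\sqrt T\zeta$ is orthogonal to $K$,
$$\rho\triangleq|P_Kv|\le\Theta^{-1/2}.\tag{10}$$

## IV. Information-Theoretic Results: Recovery at Vanishing SNR

In this section all estimators are unit vectors. The *null-space estimator* $\hat v_{\rm ns}$ minimizes $|P_Kx|$ over $x\in\{\pm M^{-1/2}\}^M$. It uses neither $\lambda$ nor $W$.

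**Theorem 1 (Recovery Thresholds).** *The following hold, with convergence in probability.*

1. *If $\lambda\sqrt N\to0$, then $\langle\hat v,v\rangle\to0$ for every estimator $\hat v(Y)$.*
2. *If $\lambda\sqrt N\to\infty$, then $\langle\hat v_{\rm ns},v\rangle^2\to1$.*
3. *If $\lambda\sqrt N$ has a limit in $(0,\infty)$, then $\sup_{\hat v}\mathbb E\langle\hat v,v\rangle^2$ stays bounded away from both $0$ and $1$.*
4. *If $\lambda\to0$, then $\langle\hat u,u\rangle\to0$ for every estimator $\hat u(Y,v)$.*

**Theorem 2 (Exact Recovery).** *If $\lambda^2N/\log N\to\tau\in[0,\infty]$, then*
$$\lim_{N\to\infty}\ \sup_{\hat v}\ \mathbb P(\hat v=\pm v)=\operatorname{erf}\left(\frac{\alpha-1}2\sqrt{\frac{\kappa\tau}\alpha}\right),$$
*and $\hat v_{\rm ns}$ attains this limit.*

Thus neither transition has a critical constant, and the potential affects exact recovery only through $\kappa$. When $\sqrt{\log N/N}\ll\lambda\ll1$, every entry of $v$ is recovered up to a global sign, while no estimator correlates with $u$.

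## V. Algorithmic Results: A Re-entrant Hard Phase

### A. Estimation from the Smallest Singular Vectors

Set $\omega=\min\{\log N,(\lambda^2\sqrt N)^{-1/4}\}$, $n=\lceil\omega^2\lambda^2N\rceil$ and $n_1=\lceil n/\omega\rceil$. The algorithm has three steps.

1. Let $E$ be the span of the right singular vectors of $Y$ for its $n$ smallest nonzero singular values.
2. Draw a uniform $n_1$-dimensional subspace $E_1\subset E$, and let $E_2$ be its orthogonal complement in $E$. Denote their projectors by $P_1$ and $P_2$.
3. Output the top unit eigenvector $\hat w$ of
$$A=-\frac n{2n_1}P_2\Delta P_2,\qquad\Delta=\mathrm{diag}\big(M(P_1)_{jj}-n_1\big)_{j\le M}.$$

The last step adapts the fourth-moment method of [8], [9]. The random splitting decouples the weights from the matrix and avoids logarithmic losses.

### B. Low-Degree Estimators

Let $Y=\hat U[\mathrm{diag}(\hat s),0]\hat V^\top$ be drawn uniformly among the ordered singular value decompositions of $Y$. Adapting [10], define
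$$\mathsf{mmse}_D=\inf_F\mathbb E\|F-vv^\top\|_F^2.$$
The entries of $F$ are polynomials of degree at most $D$ in $(\hat U,\hat V)$. Their coefficients are arbitrary measurable functions of $\hat s$ and of independent randomness.

This class contains all polynomials of degree $D/2$ in the entries of $f(YY^\top)$, $f(Y^\top Y)$ and $f(YY^\top)Y$, for any number of $N$-dependent matrix denoisers $f$. The trivial estimator $F=0$ has error $1$.

**Theorem 3 (Easy Phase).** *Let $\lambda\sqrt N\to\infty$ and $\lambda N^{1/4}\to0$.*

1. *We have $\langle\hat w,v\rangle^2\to\beta$ in probability.*
2. *Let $\hat x$ minimize the convex function $|P_Kx|^2+(\langle\hat w,x\rangle-\sqrt\beta)^2$ over $\|x\|_\infty\le M^{-1/2}$, to accuracy $1/N$. If $\alpha>2$, then $\min_\pm|\hat x\pm v|\to0$ in probability.*
3. *If $\lambda\le N^{-1/4-\varepsilon}$, then $\limsup\mathsf{mmse}_D\le1-\beta^2$ for a constant $D=D(\varepsilon)$.*

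Define the spectral threshold by
$$\lambda_c^{-2}=\sup\{c_1(x)c_2(x):x>0,\ c_1(x)\in\mathbb R\}.$$
Call the spectrum regular if $\mu$ is supported on $[0,b]$, has positive density inside, and $\|Z\|^2\to b$. In that case $\lambda_c^{-2}=c_1(\sqrt b)c_2(\sqrt b)$, and PCA has positive overlap for $\lambda>\lambda_c$ [2]. For $W(\gamma)=\gamma$, this gives $\lambda_c^2=2/(\alpha+1)$.

**Theorem 4 (Hard Phase).** *Fix $\varepsilon\in(0,1/4)$. If $N^{-1/4+\varepsilon}\le\lambda\le\lambda_c-\varepsilon$ and $1\le D\le N^{\varepsilon/10}$, then $\mathsf{mmse}_D\to1$.*

Within one class of estimators, constant degree thus succeeds at $\lambda=N^{-1/3}$, while polynomially large degree fails at $\lambda=N^{-1/5}$. Lattice reduction can bypass low-degree bounds for noiseless planted vectors [19]. Its known guarantees need exponentially small noise, whereas the bound (10) is only polynomially small.

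## VI. Derivation of the Information-Theoretic Results

### A. Proof of Theorem 1

*1) Achievability.* For $x$ in the hypercube, write $q=\langle x,v\rangle$. Apply (5) to $K_0\subset v^\perp$, with $t$ so small that the bound is at most $4^{-M}$. By a union bound, w.h.p. every such $x$ satisfies $|P_Kx|^2\ge|P_{K_0}x|^2\ge c(1-q^2)$. Together with (10), this gives
$$1-\langle\hat v_{\rm ns},v\rangle^2\le C/\Theta\quad\text{w.h.p.}\tag{11}$$

*2) Converse for $v$.* Let $x\in\mathbb R^d$ be a normalized Rademacher signal. Let $\Lambda$ be the log-likelihood ratio of the true joint law against one in which the data are independent of $x$. Hoeffding's inequality under the second law gives, for every estimator,
$$\mathbb P\big(\langle\hat x,x\rangle^2>\epsilon,\ \Lambda\le d\epsilon/3\big)\le2e^{-d\epsilon/6}.\tag{12}$$

Take pure noise as the reference. On $\|Z\|\le C$, the polynomial part of $V$ contributes at most $CN\theta$ to $\Lambda$. By (9), the logarithmic part contributes at most $(M-N)\log(1+\sqrt\Theta)$. Hence, if $\lambda\to0$, uniformly over estimators,
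$$\mathbb P\big(\langle\hat v,v\rangle^2>\epsilon,\ \sqrt\Theta\le\epsilon/4\big)\to0.\tag{13}$$
Parts 1–3 follow from (11), (13) and Lemma 2.

*3) Converse for $u$.* Given $v$, the data consist of $Z'=Z(I-vv^\top)$ and $y=z+\theta u$, where $z=Zv$. Put $S=Z'Z'^\top$. By Cauchy–Schwarz, $S\succeq|\Pi v|^2ZZ^\top$. Given $Z'$, the density of $z$ is
$$p(z)\propto e^{-\frac N2\mathrm{Tr}\,W(S+zz^\top)}\,(1+z^\top S^{-1}z)^{-(M-N)/2}.$$
Work on the event $\|Z\|\le C$, $|\Pi v|^2\ge\beta/2$. On the unit ball around $z$, the Hessian of $-\log p$ is at most $CN(I+S^{-1})\preceq NB$, where $B=C'(ZZ^\top)^{-1}$.

Take the reference density $p*\varphi$, where $\varphi$ is the $\mathcal N(0,t^2I/N)$ density and $t\le1/2$ is fixed. Symmetrizing $x\mapsto-x$ and using the AM–GM inequality gives
$$e^{-\Lambda}=\int\frac{p(z-x)}{p(z)}\varphi(x+\theta u)\,dx\ge e^{-\frac{N\theta^2}{2t^2}}\int_{|x|\le1}e^{-\frac N2x^\top Bx}\varphi(x)\,dx\ge\frac{e^{-N\theta^2/(2t^2)}}{2\sqrt{\det(I+t^2B)}}.$$
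Therefore $\Lambda/N\le\int_0^{Ct}\ell(\eta)\,d\eta+o(1)$.

The range $\eta\ge1/N$ contributes at most $Ct$ in expectation, by Lemma 1. The range $\eta<1/N$ contributes at most $N^{-2}\mathbb E[T\mid s]$. Since $\mathbb E[T^2\mid s]\le3\,\mathbb E[T\mid s]^2$, the Paley–Zygmund inequality and Lemma 2 give $\mathbb E[T\mid s]=O_{\mathbb P}(N)$. So $\limsup\mathbb P(\Lambda>N\epsilon/3)\le Ct/\epsilon$. Applying (12) and letting $t\to0$ proves part 4. ∎

### B. Proof of Theorem 2

Let $X=\beta\sqrt{\Theta/(2\log M)}$. By Lemma 2, $X^2$ converges in law to $\alpha\beta^2\kappa\tau/(2g^2)$, which exceeds one with the stated probability. Fix a small $\epsilon>0$. It suffices to show that, up to events of vanishing probability, $\hat v_{\rm ns}$ succeeds when $X\ge(1-3\epsilon)^{-1}$ and every estimator fails when $X\le1-\epsilon$.

*1) Achievability.* Choose $\epsilon'\in(0,\epsilon)$ small enough. By (5) and a union bound over a Hamming ball, w.h.p. every hypercube point $x=v+h$ with $q\ge1-\epsilon'$ satisfies
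$$|P_Kh|^2\ge|P_{K_0}x|^2\ge(1-\epsilon)\beta(1-q^2)\ge(1-2\epsilon)\beta|h|^2.$$
On the event considered, (11) places one of $\pm\hat v_{\rm ns}$ in this ball.

By invariance, $P_Kv=\rho^2v+\rho\sqrt{1-\rho^2}\,\xi$ with $\xi$ uniform on the sphere of $v^\perp$. Hence $\sqrt M\|\xi\|_\infty\le(1+o_{\mathbb P}(1))\sqrt{2\log M}$. Also $\langle v,h\rangle=-|h|^2/2$ and $\|h\|_1=\sqrt M|h|^2/2$. Thus
$$|P_Kx|^2-|P_Kv|^2\ge|h|^2\big[(1-2\epsilon)\beta-\rho^2-\rho\sqrt M\|\xi\|_\infty\big].$$
By (10), the bracket is at least $\beta(1-2\epsilon-1/X)-o_{\mathbb P}(1)$, which is positive. So $\hat v_{\rm ns}=\pm v$.

*2) Converse.* We may assume $\tau<\infty$. By (13), we may also restrict to $\sqrt\Theta\ge1/8$. Reveal $u$, and choose $j$ to minimize $v_j\zeta_j$. Then
$$Mv_j\zeta_j=-(1+o_{\mathbb P}(1))\sqrt{2\log M},$$
and (3) gives $\max_k|\Pi_{kk}-\beta|\to0$.

Flipping $v_j$ changes the residual $Z$ to $Z+ux^\top$, with $x=2\theta v_je_j$. On $X\le1-\epsilon$, the ratio (9) equals
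$$\big(1+2\sqrt\Theta\,v_j\zeta_j\big)^2+\frac{4\Theta\,\Pi_{jj}}M=1-\frac{4\sqrt{2\Theta\log M}}M\big(1-X+o_{\mathbb P}(1)\big).$$
The logarithmic part of $V$ therefore raises the log-likelihood by at least $c\sqrt{\log M}$.

The polynomial part changes it by at most $N|u^\top W'(ZZ^\top)Zx|+CN|x|^2$. The vector $Z^\top W'(ZZ^\top)u$ is isotropic with bounded norm, so this change is $O_{\mathbb P}(\theta\sqrt{\log M})=o_{\mathbb P}(1)$.

Hence the true $v$ has posterior mass at most $e^{-c'\sqrt{\log M}}$ given $(Y,u)$. The probability that this happens and $v\in\{\pm\hat v\}$ is at most $2e^{-c'\sqrt{\log M}}$. ∎

## VII. Derivation of the Algorithmic Results

### A. Proof of Theorem 3

The parameters satisfy $\omega\to\infty$, $n_1\to\infty$ and $\omega n/\sqrt N\to0$.

*1) Locating the signal.* We first show that, in probability,
$$|P_Ev-\Pi v|\to0.\tag{14}$$
Put $\eta=\omega\lambda^2\ge1/N$, $R=(ZZ^\top+\eta^2I)^{-1}$ and $T_\eta=u^\top Ru$. Then $T_\eta=|Z^\top Ru|^2+\eta^2|Ru|^2$, and Lemma 1 gives $\theta^2\,\mathbb ET_\eta\le C/\omega\to0$. Consider
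$$y=\Pi v-tZ^\top Ru,\qquad t=\frac{\theta|\Pi v|^2}{1+\theta v^\top Z^\top Ru}.$$
This choice gives $Yy=t\eta^2Ru$, and $|t|\le2\theta$ w.h.p. So both $|y-\Pi v|$ and $|Yy|/\eta$ are at most $2\theta\sqrt{T_\eta}\to0$.

By interlacing, at most $1+2N\eta\,\ell(\eta)=o_{\mathbb P}(n)$ singular values of $Y$ lie in $(0,\eta]$. Hence the component of $\Pi v$ orthogonal to $E\oplus K$ tends to zero.

Next, $K$ is the orthogonal sum of $K_0$ and the line spanned by
$$\big(1+\sqrt\Theta\langle v,\zeta\rangle\big)\Pi v-\sqrt\Theta\,|\Pi v|^2\zeta.$$
Since $\Pi v\perp K_0$, we get $|P_K\Pi v|\le\Theta^{-1/2}+|\langle v,\zeta\rangle|\to0$. Thus $P_E\Pi v-\Pi v\to0$.

Finally, $n=o(N)$ and $0\in\mathrm{supp}\,\mu$, so $\|ZP_E\|\le\|YP_E\|+\theta\to0$. Let $\Pi_r$ project onto the right singular vectors of $Z$ with $0<s_i\le r$. Then
$$|P_E(v-\Pi v)|\le|\Pi_rv|+\|ZP_E\|/r.$$
Since $\limsup\mathbb E|\Pi_rv|^2\le\mu([0,r^2])$, letting $r\to0$ proves (14).

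Put $\beta_1=|P_1v|^2$. By (3) and (14), $\beta_1n/n_1\to\beta$ in every $L^p$, and $P_2v-\Pi v\to0$.

*2) The weights.* Given $v$, the law of $(E_1,E_2)$ is invariant under rotations fixing $v$. We can therefore write $P_1=w_1w_1^\top+P''$ and $v=\sqrt{\beta_1}\,w_1+\sqrt{1-\beta_1}\,v'$, where
$$w_1=\sqrt{\beta_1}\,v+\sqrt{1-\beta_1}\,\xi,\qquad v'=\sqrt{1-\beta_1}\,v-\sqrt{\beta_1}\,\xi.$$
Here $\xi$ is uniform on the sphere of $v^\perp$, and $P''$ is a uniform projector of rank $n_1-1$ in $\{v,\xi\}^\perp$.

By (3), $\Delta_{jj}=O_L(\sqrt n)$. Using $\|\Delta\|^4\le\sum_j\Delta_{jj}^4$ and $v_j'=O_L(M^{-1/2})$, we obtain
$$\|\Delta\|_F=O_L(\sqrt{Mn}),\qquad\|\Delta\|=O_L(M^{1/4}\sqrt n),\qquad|\Delta v'|=O_L(\sqrt n).\tag{15}$$

We have $w_{1j}v_j'=\sqrt{\beta_1(1-\beta_1)}\,(v_j^2-\xi_j^2)+(1-2\beta_1)v_j\xi_j$ and $v_j^2=1/M$. Up to errors $O_L(M^{-1/2})$, also $M\sum_j\xi_j^4=3$ and $M\sum_jv_j\xi_j^3=0$. Therefore
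$$M\sum_j(w_{1j}v_j')^2=1-2\beta_1(1-\beta_1)+O_L(M^{-1/2}).$$
Applying (3) to $B=\mathrm{diag}((v_j')^2)$ gives $M\,\mathrm{Tr}(P''B)=n_1-1+O_L(\sqrt{n/M})$. Adding these and subtracting $n_1$,
$$v'^\top\Delta v'=-2\beta_1(1-\beta_1)+O_L(\sqrt{n/M}).\tag{16}$$

*3) The matrix $A$.* Let $H=(E_1+\mathbb Rv)^\perp$, and let $P'$ project onto $P_HE_2$. Given $v$, $E_1$ and its rank, which is at most $n$, the projector $P'$ is uniform in $H$. Moreover $P_2=P_2(v'v'^\top+P')$.

Since $\mathrm{Tr}\,\Delta=0$, we have $|\mathrm{Tr}(P_H\Delta)|\le\sqrt{n_1+1}\,\|\Delta\|_F$. Hence (3), (4) and (15) show that $|P'\Delta v'|$ and $\|P'\Delta P'\|$ are $O_L(n/\sqrt M)$. Using (16) and $P_2v=\sqrt{1-\beta_1}\,P_2v'$, we conclude that
$$A=\frac{\beta_1n}{n_1}(P_2v)(P_2v)^\top+\mathcal E,\qquad\|\mathcal E\|=O_L(\omega n/\sqrt N).\tag{17}$$
So, up to sign, $\hat w-w\to0$, where $w=\Pi v/|\Pi v|$. This proves part 1.

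*4) The convex program.* By symmetry, assume $\hat w-w\to0$. By (10), the objective tends to zero at $v$, and hence also at $\hat x$. Since $\ker Z=K_0\oplus\mathbb Rw$, the vector $h=\hat x-v$ satisfies $|\Pi h|\to0$.

This vector lies in the orthant $\{h:h_jv_j\le0\text{ for all }j\}$, whose Gaussian width is at most $\sqrt{M/2}$. Realize $\ker Z$ as the row space of a standard Gaussian $\beta M\times M$ matrix $\Gamma$. Gordon's inequality [17] gives, uniformly on the orthant,
$$\big(\sqrt\beta-\sqrt{1/2}-o_{\mathbb P}(1)\big)\sqrt M\,|h|\le|\Gamma h|\le\|\Gamma\|\,|\Pi h|.$$
Since $\|\Gamma\|\le3\sqrt M$ w.h.p., part 2 follows when $\beta>1/2$. This is the known threshold for box-constrained recovery [18].

*5) A polynomial estimator.* Under the hypothesis of part 3, $\|\mathcal E\|=O_L(N^{-\varepsilon})$. Fix an integer $k>1/\varepsilon$ and take $F=\beta(A/\beta^2)^k$, which has degree $6k$.

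Expand the power using (17). The mixed terms have rank at most one and vanishing norm, and $\|\mathcal E^k\|_F\le\sqrt M\|\mathcal E\|^k$. Hence $\mathbb E\|F-\beta ww^\top\|_F^2\to0$, and the error of $F$ tends to $1-\beta^2$. ∎

### B. Proof of Theorem 4

The only spectral input is that no singular vector carries much of the signal.

**Lemma 3.** *Under the hypotheses of Theorem 4, w.h.p. every entry of $a=\hat U^\top u$ and $b=\hat V^\top v$ has square at most $N^{-1/2-\varepsilon}$.*

*1) Conditioning.* Generate $(\hat U,\hat V)$ by drawing a uniform decomposition and then multiplying the $i$-th columns by fresh uniform signs $\sigma_i$, $i\le M$. Then $a_i=\sigma_ia_i^*$ and $b_i=\sigma_ib_i^*$. Let $\mathcal F$ be generated by $\hat s$, $a^*$, $b^*$ and the randomness of the estimator.

By bi-rotational invariance, $\mathcal F$, $u$, $v$ and $\sigma$ are independent. Given all of them, $(\hat U,\hat V)$ has the law $\mathbb Q$ conditioned on $\hat Ua=u$ and $\hat Vb=v$.

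From now on we condition on $\mathcal F$, in the event of Lemma 3. This fixes the coefficients of $F$. All $L^p$ norms below refer to $\mathbb Q$.

*2) Harmonic expansion.* Let $f$ have degree at most $d\le2D$, and expand $\mathbb E_{\mathbb Q}[f\mid\hat Ua,\hat Vb]$ in spherical harmonics. For any function $\phi$, this gives
$$\mathbb E[\phi(v)f]=\sum_{j,l\le d}\mathbb E_{\mathbb Q}[fL^\phi_{jl}],\qquad L^\phi_{jl}\triangleq\mathbb E_{u,v,\sigma}\big[\phi(v)\,\mathcal Z_j(u,\hat Ua)\,\mathcal Z_l(v,\hat Vb)\big].\tag{18}$$
With primes denoting independent copies, (6) yields
$$\|L^\phi_{jl}\|_2^2=\mathbb E[\mathcal Z_j(u,u')]\cdot\mathbb E[\phi(v)\phi(v')\mathcal Z_l(v,v')]\cdot\mathbb E[p_j(\langle a,a'\rangle)\,p_l(\langle b,b'\rangle)].\tag{19}$$

The variable $\langle b,b'\rangle=\sum_i\sigma_i\sigma_i'b_i^2$ is sub-Gaussian with variance proxy $\sum_ib_i^4\le N^{-1/2-\varepsilon}$. The same bound holds for $\langle a,a'\rangle$ and for $\xi$ in (6). By Hölder's inequality, the last factor in (19) is at most $(CDN^{-1/2-\varepsilon})^{(j+l)/2}$.

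The middle factor is the supremum of $(\mathbb E[\phi(v)h(v)])^2$ over unit-norm $h\in\mathcal H_l$. As a homogeneous harmonic polynomial, $h$ is a combination of the orthonormal Hermite polynomials $\mathrm{He}_\nu$ with $|\nu|=l$. Its squared Gaussian norm is $M(M+2)\cdots(M+2l-2)\le(3M)^l$, and $h(v)=M^{-l/2}h(v_0)$. So the middle factor is at most
$$3^l\sum_{|\nu|=l}\big(\mathbb E[\phi(v)\,\mathrm{He}_\nu(v_0)]\big)^2.$$

Cramér's bound $|\mathrm{He}_k(\pm1)|\le2$ makes each summand at most $4^l\sup\phi^2$. A uniform sign matches the first three Gaussian moments, so few summands are nonzero:

- For constant $\phi$, each $\nu_i$ must be zero or at least four. There are at most $2^lM^{l/4}$ such $\nu$. This also bounds the first factor in (19).
- For $\phi=v_sv_t$ with $s\ne t$, the indices $\nu_s$ and $\nu_t$ must be odd, and the others zero or at least four. There are at most $2^lM^{(l-2)/4}$ such $\nu$.

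With $r=CD^{1/4}N^{-\varepsilon/4}$, we obtain
$$\|L^1_{jl}\|_2\le r^{j+l},\qquad\Big(\sum_{s,t}\|L^{v_sv_t}_{jl}\|_2^2\Big)^{1/2}\le CN^{-1/4}r^{j+l}.\tag{20}$$
The bound on $D$ gives $D^2r\to0$.

*3) Comparing second moments.* Let $f$ have degree at most $D$. Apply (18) to $f^2$, noting that $L^1_{00}=1$. Hölder's inequality, (2) and (20) give
$$\big|\mathbb Ef^2-\|f\|_2^2\big|\le\|f\|_{2+2/D}^2\sum_{\substack{j,l\le2D\\ j+l\ge1}}\|L^1_{jl}\|_{D+1}\le C\|f\|_2^2\sum_{j+l\ge1}(D^2r)^{j+l}=o(1)\,\|f\|_2^2.$$

*4) Final step.* Put $m^2=\mathbb E_{\mathbb Q}\|F\|_F^2$. Step 3 gives $\mathbb E\|F\|_F^2\ge m^2/2$. Equations (18) and (20) give $|\mathbb E[v^\top Fv]|\le CN^{-1/4}m$. The conditional error is therefore at least
$$1-2CN^{-1/4}m+m^2/2\ge1-2C^2N^{-1/2}.$$
Averaging over $\mathcal F$ and using Lemma 3 completes the proof. ∎

## VIII. Conclusion and Future Work

A hard edge places the signal $v$ almost inside the row space of the data, which lowers the IT threshold to $N^{-1/2}$. The part of $v$ that lies in the kernel of the noise spreads over about $\lambda^2N$ small singular vectors. Fourth moments find it while this number is below $\sqrt N$. Beyond that, low-degree estimators lose it until the spectral threshold.

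Several questions are left open. We have not determined the optimal overlap at $\lambda\asymp N^{-1/2}$ or the algorithmic behaviour at $\lambda\asymp N^{-1/4}$. We also do not know the best efficient overlap in the easy phase when $\alpha\le2$. For other priors, we expect the exponent $1/4$ to depend on the first moment that differs from the Gaussian one.

## Appendix A. Proof of Lemma 1

We adapt the loop-equation method of [11]. Extend (7) evenly to $\mathbb R^N$, so that the origin produces no boundary term. For odd $h$ and smooth $\Phi$ of polynomial growth, write $h_i=h(s_i)$. Integration by parts gives
$$\mathbb E\Big[\Phi\Big(\sum_ih'(s_i)+\sum_{i\ne j}\frac{s_ih_i-s_jh_j}{\gamma_i-\gamma_j}-N\sum_is_ih_iW'(\gamma_i)\Big)+\sum_ih_i\partial_i\Phi\Big]=0.\tag{21}$$

*Moments.* With $\Phi=1$ and $h=s^{2p+1}$, we get $\mathbb E\sum_i\gamma_i^{p+1}W'(\gamma_i)\le C_p\mathbb E\sum_i\gamma_i^p$. Since $\gamma W'(\gamma)\to\infty$, every empirical moment is $O_L(1)$, and so converges to the corresponding moment of $\mu$.

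*The quadratic equation.* Take $h(s)=s/(z^2-s^2)$ and $\eta=\Im z$. Let $J_N$ be the empirical version of $J$, and put $\mathcal P=c_N^2-zW'(z^2)c_N+J_N$. The inner parenthesis in (21) then equals $N^2\mathcal P+\sum_ih_i^2$. Partial fractions give
$$|h_i|\le1/\eta,\qquad\sum_i|h_i|^2\le N|c_N|/\eta,\qquad\sum_i|\partial_ic_N|\le|c_N|/\eta.$$

At $z=\mathrm i\eta$, we have $\mathcal P=-\ell^2+\frac1N\sum_i\gamma_iW'(\gamma_i)/(\gamma_i+\eta^2)$. Taking $\Phi=1$ gives $\mathbb E\ell^2\le C+\mathbb E\ell/(N\eta)$, which is the bound on $\ell$.

On the domain in the lemma, put $\Upsilon=C(1+\frac1N\sum_i\gamma_i^{\deg W})=O_L(1)$. The definition of $\mathcal P$ gives $|c_N|^2\le2|\mathcal P|+\Upsilon$. Hence
$$\sum_i|h_i\partial_i\mathcal P|\le C(|\mathcal P|+\Upsilon)/\eta^2.$$
Take $\Phi=\mathcal P^{k-1}\bar{\mathcal P}^k$ and set $x=\|\mathcal P\|_{L^{2k}}$. Hölder's inequality yields
$$x^2\le C_k\Big(\frac x{N\eta}+\frac1{(N\eta)^2}\Big)(x+1),$$
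so $\mathcal P=O_L(1/(N\eta))$. A union bound over a polynomial grid shows that $\mathcal P\to0$ uniformly. Since $J_N\to J$ uniformly, (8) follows.

As a continuous root of a monic quadratic with polynomial coefficients, $c_1$ extends continuously to $\mathbb R$. We have $c_1(0)^2=-J(0)=-\kappa$, and $c_1(\mathrm i\eta)\in-\mathrm i\mathbb R^+$. Thus $\kappa\ge0$ and $c_1(0)=-\mathrm i\sqrt\kappa$.

*Selecting the root.* The difference $d=c_N-c_1$ satisfies $d(d+\psi)\to0$ uniformly, where $\psi=2c_1-zW'(z^2)$. The function $\psi^2$ is a polynomial equal to $-4\kappa\ne0$ at the origin, so it has finitely many zeros.

Remove small discs around these zeros. On the remaining connected region, $|\psi|$ is bounded below, $d$ is continuous, and $d\to0$ at any fixed point. Hence $d\to0$ uniformly there. Inside the discs, $|d|\le|\psi|+o_{\mathbb P}(1)$. Shrinking the discs completes the proof. ∎

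## Appendix B. Proof of Lemma 2

By invariance, take $u=e_1$. Let $\nu$ be a unit normal to rows $2,\dots,N$ of $G$, and let $X$ be its inner product with the first row. Then $G\nu=Xe_1$, so $T=X^{-2}$.

The derivative of $\frac N2\mathrm{Tr}\,W(GG^\top)$ in the direction $e_1\nu^\top$ is
$$Ne_1^\top W'(GG^\top)G\nu=NX\kappa_N,\qquad\kappa_N\triangleq W'(GG^\top)_{11}.$$
By (3) and the moment bounds of Appendix A, $\kappa_N\to\kappa$ in $L^1$.

Put $\tilde X=\sqrt{\kappa N}X$. Integrating by parts in the first row gives, for bounded Lipschitz $\phi$,
$$\mathbb E\phi'(\tilde X)=\mathbb E\big[(\kappa_N/\kappa)\,\tilde X\phi(\tilde X)\big].$$
The solutions of Stein's equation for half-lines satisfy $|x\phi(x)|\le1$ [20, Lemma 2.3]. So the Kolmogorov distance between $\tilde X$ and $g$ is at most $\mathbb E|\kappa_N/\kappa-1|\to0$. Finally, $\kappa N/T=\tilde X^2$. ∎

## Appendix C. Proof of Lemma 3

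For $i>N$, the uniform choice of a basis of $K$ gives $\max_ib_i^2\le C\log N/N$ w.h.p. For $i\le N$, we use the block symmetrization of [1]. Let
$$\tilde Z=\begin{bmatrix}0&Z\\Z^\top&0\end{bmatrix},\qquad \tilde X=\begin{bmatrix}u&0\\0&v\end{bmatrix},\qquad\tilde I=\begin{bmatrix}0&1\\1&0\end{bmatrix},$$
and define $\tilde Y$ in the same way as $\tilde Z$. Put $\mathsf C(z)=\tilde X^\top(z-\tilde Z)^{-1}\tilde X$ and $\mathsf B(z)=\tilde X^\top(z-\tilde Y)^{-1}\tilde X$. The Woodbury identity gives
$$\mathsf B=(I-\theta\mathsf C\tilde I)^{-1}\mathsf C=-\theta^{-1}\tilde I+\theta^{-2}\tilde I(\theta^{-1}\tilde I-\mathsf C)^{-1}\tilde I.\tag{22}$$

Take $z=x+\mathrm i\eta$ with $\eta=N^{-1+\varepsilon/2}$ and $0\le x\le R$, where $R$ bounds $\|Y\|$ w.h.p. In the singular bases of $Z$, the vectors $u$ and $v$ are independent and uniform. Apart from the term $|\Pi v|^2/z$, the entries of $\mathsf C$ are quadratic or bilinear forms in them, with coefficients $z/(z^2-\gamma_i)$ or $s_i/(z^2-\gamma_i)$.

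The squared moduli of these coefficients sum to at most $N|c_N|/\eta$. Given $s$, the fluctuations are thus $O_L(\sqrt{|c_N|/(N\eta)})$, by (3) and Khintchine's inequality. Lemma 1 and a polynomial grid give, uniformly in $x$,
$$\mathsf C(z)=\mathrm{diag}\big(c_1(z),\ c_1(z)/\alpha+|\Pi v|^2/z\big)+o_{\mathbb P}(1).$$

*Near the origin.* Since $c_1(0)=-\mathrm i\sqrt\kappa$, there is $x_0>0$ such that $-\Im\mathsf C\succeq cI$ for $x\le x_0$. The second form of (22) gives $\|\mathsf B\|\le C\theta^{-2}$ there.

*Away from the origin.* For $x\ge x_0$, the matrix $\mathsf C$ is bounded and
$$\det(I-\theta\mathsf C\tilde I)=1-\lambda^2c_1(x)c_2(x)+o_{\mathbb P}(1).$$
Suppose the main term vanished. Then $c_1(x)$ would solve $c^2+(\alpha-1)c/x=\lambda^{-2}$, whose roots are real, and this forces $\lambda\ge\lambda_c$. By compactness, the determinant is bounded away from zero for $\lambda\le\lambda_c-\varepsilon$. The first form of (22) gives $\|\mathsf B\|\le C$.

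Combining the two ranges with the spectral decomposition of $\tilde Y$, we obtain w.h.p., for all $i\le N$,
$$a_i^2+b_i^2\le2\eta\,|\Im\,\mathrm{Tr}\,\mathsf B(\hat s_i+\mathrm i\eta)|\le C\eta\,\theta^{-2}\le CN^{-1/2-3\varepsilon/2}.$$
This proves the lemma. ∎
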